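# A Short Convergence Proof for the Goal-PD Asynchronous Gossip Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goal-PD is an asynchronous gossip algorithm for non-smooth convex optimization that stores two variables per node. Van Elst, Fercoq, Colin and Clémençon proved that it converges almost surely, and linearly for piecewise linear-quadratic objectives. We give a shorter proof of both theorems under the same hypotheses. The primal half of the usual Lyapunov computation, used a second time with a small weight $\varepsilon$, gains the whole optimality residual at order $\varepsilon$ and loses a term of order $\varepsilon^2$. Letting $\varepsilon\to0$ gives almost-sure convergence, and fixing $\varepsilon$ gives the linear rate. The argument needs no consensus lemma, no spectral gap and no metric subregularity theorem.

## 1 Introduction

In a gossip algorithm, one random pair of neighbors communicates at each step [2]. Primal-dual methods extend this model to non-smooth problems such as median estimation, but they usually store variables for every incident edge [3, 4]. The Goal-PD algorithm of van Elst, Fercoq, Colin and Clémençon [1] avoids that cost.

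Goal-PD is an instance of Pure-CD [5] whose step-size condition holds with equality. The standard Lyapunov function therefore still decreases, but its guaranteed decrease no longer controls the disagreement between nodes. In [1], consensus is recovered by a second convergence analysis, which treats the primal iterates as a perturbed averaging process.

This paper shows that the second analysis can be dropped. The disagreement appears with a favorable sign in the primal half of the Lyapunov computation, and is lost only when the dual half is added. It suffices to count the primal half slightly more than once. The proof has three parts.

- **One inequality.** A single identity, evaluated at two centers, gives a descent inequality with a free parameter $\varepsilon$.
- **Almost-sure convergence.** Summing this inequality produces one cluster point that is a solution, which forces the whole sequence to converge.
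- **Linear convergence.** For piecewise linear-quadratic (PLQ) objectives, the required error bound can be checked at finitely many vertices. The rate then takes one line.

Section 2 discusses earlier work and lists the facts we use. Section 3 states the results, and Appendices A–C prove them in full.

## 2 Preliminaries

### 2.1 Earlier Convergence Arguments

**The Original Analysis.** The two theorems below are Theorems 1 and 2 of [1], and we know of no other proof of them. Table 1 compares the arguments. We borrow two things from [1]. One is the descent inequality (2), which goes back to [5, Lemma 1] and which we reprove. The other is the form $V+\theta\delta^2$ of the corrected Lyapunov function, used there for the rate. What is new is that the disagreement $\delta$ never has to be shown to contract.

| Step | Proof in [1] | This paper |
|---|---|---|
| Consensus | Summable residuals, perturbed gossip lemma, spectral gap, Robbins–Siegmund theorem [6] | No separate step |
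| Convergence | All cluster points identified, quasi-Fejér theorem [7] | One cluster point, supermartingale convergence |
| Error bound | Robinson's theorem [8] at an auxiliary iterate, transferred through five lemmas | Comparison at vertices |
| Rate | Two coupled recursions | Substitution in (4) |

*Table 1: Ingredients of the two proofs.*

**Lyapunov Methods.** Strengthening a weak Lyapunov function by a small auxiliary term is a classical device in control theory [9]. Passing from one cluster point to convergence is the standard Fejér argument, used for random iterations in [3, 7].

**Error Bounds.** Error bounds for piecewise affine maps descend from Hoffman [10] and Robinson [8]; see [11, Theorem 5] for bounded sets. Peña, Vera and Zuluaga [12] apply one directly to the Douglas–Rachford residual of a PLQ problem, and we treat the residual of Goal-PD in the same way. We prove the bound by comparison at vertices, a standard technique for piecewise affine functions.

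### 2.2 Standard Facts

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Euclidean (or Frobenius) inner product and norm. For a closed proper convex $f$ and $\sigma>0$, let $\operatorname{prox}_{\sigma,f}(a)$ be the minimizer of $f+\|\cdot-a\|^2/(2\sigma)$. Besides Fatou's lemma and elementary convexity, we use three textbook facts.

- **(F1)** The map $\operatorname{prox}_{\sigma,f}$ is continuous, and $b=\operatorname{prox}_{\sigma,f}(a)$ if and only if $(a-b)/\sigma\in\partial f(b)$. The subdifferential $\partial f$ is monotone.
- **(F2)** A nonnegative supermartingale converges almost surely to a finite limit.
- **(F3)** If $f$ is PLQ (Definition 1), then the space is a finite union of polyhedra on each of which $\operatorname{prox}_{\sigma,f}$ is affine [13, Proposition 12.30].

## 3 Convergence of Goal-PD

### 3.1 Problem Formulation and Framework

Consider a connected graph with nodes $1,\dots,n$, where $n\ge2$, and an arbitrarily oriented edge set $E$. Node $i$ holds a closed proper convex function $f_i$ on $\mathbb R^p$, and the network seeks a minimizer of $\sum_if_i$.

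For $x\in\mathbb R^{n\times p}$, put $g(x)=\sum_if_i(x_i)$ and $(Ax)_e=x_k-x_l$ for $e=(k,l)$. Thus $Ax=0$ exactly when $x$ is a *consensus point*, meaning that all $x_i$ are equal. Let $\delta(x)$ be the Euclidean distance from $x$ to the subspace of consensus points. As in [1], we assume that the set of KKT pairs
$$\mathcal Z^\star=\{(x,\lambda):\ Ax=0,\ A^\top\lambda\in\partial g(x)\}$$
is nonempty. It is the set of saddle points of $g(x)-\langle\lambda,Ax\rangle$, so it is closed and convex. At each of its points, the common value of the $x_i$ minimizes $\sum_if_i$.

Edges are drawn independently with probabilities $p_e>0$. Throughout, $\rho>0$ is arbitrary and
$$p_{\min}=\min_ep_e,\qquad \pi_i=\sum_{e\ni i}p_e\in(0,1],\qquad \sigma_i=\frac{p_{\min}}{\rho\pi_i}.$$

### 3.2 Algorithm and Convergence Analysis

> **Algorithm 1: Goal-PD [1].** Start from any $x^0$ and from $\mu^0=0$. At each iteration:
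> 1. Draw $e=(k,l)$ with probability $p_e$.
> 2. Compute $\tilde x_i=\operatorname{prox}_{\sigma_i,f_i}(x_i+\sigma_i\mu_i)$ for $i\in\{k,l\}$, and $\bar x=(\tilde x_k+\tilde x_l)/2$.
> 3. Set $\mu_i\leftarrow\mu_i+\rho(\bar x-\tilde x_i)$ and $x_i\leftarrow\bar x$ for $i\in\{k,l\}$.

Following [1], we write $\mu^t=A^\top\lambda^t$, where $\lambda^0=0$ and each iteration subtracts $\frac\rho2(\tilde x_k-\tilde x_l)$ from $\lambda_e$ on the drawn edge. The state is $z^t=(x^t,\lambda^t)$. For each $t$ it takes finitely many values, so all expectations below are finite.

For any state $z=(x,\lambda)$, set
$$V(z)=\frac\rho2\|x\|^2+\frac{p_{\min}}\rho\sum_e\frac{\|\lambda_e\|^2}{p_e},\qquad \Delta(z)=\frac\rho2\,\delta(x)^2 .$$
With $\mu=A^\top\lambda$, define $\tilde x_i$ by the formula of step 2 at *every* node. Put $r=\tilde x-x$ and $v=A\tilde x$, and define
$$R(z)=\frac\rho2\sum_i\pi_i\|r_i\|^2,\qquad D(z)=\frac\rho4\sum_ep_e\|v_e\|^2,\qquad \Gamma=R+D .$$
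By (F1), the residual $\Gamma$ is continuous, and $r=0$ is equivalent to $\mu\in\partial g(x)$. Also, the primal part of a KKT pair is a consensus point. Hence
$$\Gamma(z)=0\iff z\in\mathcal Z^\star,\qquad\text{and}\qquad \Delta(z)\le V(z-u)\quad\text{for all }u\in\mathcal Z^\star. \tag{1}$$

Below, $z^+$ denotes the random result of one iteration from a fixed state $z$. Statements about $z^+$ apply to $z^{t+1}$ conditionally on the first $t$ draws.

**Proposition 1 (One-Iteration Inequalities).** *For every state $z$ and every $u\in\mathcal Z^\star$,*
$$\mathbb E\,V(z^+-u)\le V(z-u)-R(z), \tag{2}$$
$$\mathbb E\,\Delta(z^+)\le\Big(\sqrt{\Delta(z)}+\sqrt{R(z)}\Big)^2-D(z). \tag{3}$$

Appendix A derives both from one identity. Inequality (3) allows $\Delta$ to grow, but it supplies the term $-D$ that (2) lacks.

**Corollary 1 (Descent up to Second Order).** *For every state $z$, every $u\in\mathcal Z^\star$ and every $\varepsilon\in(0,1/4]$,*
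$$\mathbb E\big[V(z^+-u)+\varepsilon\Delta(z^+)\big]\le V(z-u)+\varepsilon\Delta(z)-\varepsilon\,\Gamma(z)+2\varepsilon^2\,V(z-u). \tag{4}$$

*Proof.* Add $\varepsilon$ times (3) to (2). Bound the cross term by $2\varepsilon\sqrt{\Delta R}\le R/2+2\varepsilon^2\Delta$, and use $\Delta\le V(z-u)$. The resulting coefficient of $R$ is $\varepsilon-1/2\le-\varepsilon$. ∎

**Theorem 1 (Almost-Sure Convergence).** *Almost surely, $z^t$ converges to a (possibly random) point $(x^\star,\lambda^\star)\in\mathcal Z^\star$. In particular, $\mu^t\to A^\top\lambda^\star$, and all the $x_i^t$ converge to the same minimizer of $\sum_if_i$.*

*Proof Sketch.* Summing (4) over $T$ steps with $\varepsilon=T^{-1/2}$ shows that $\liminf_t\Gamma(z^t)=0$. So some cluster point lies in $\mathcal Z^\star$, and (2) makes it the limit. See Appendix B. ∎

The rate requires more structure on the objectives.

**Definition 1 (PLQ Functions).** A function is *piecewise linear-quadratic* if its domain is a finite union of polyhedra, on each of which it agrees with a polynomial of degree at most two.

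Let $S(z)=\min_{u\in\mathcal Z^\star}V(z-u)$, and let $z^t_\star=(x^t_\star,\lambda^t_\star)$ be the point that attains this minimum for $z=z^t$.

**Lemma 1 (Error Bound).** *Suppose that all $f_i$ are PLQ, and let $B$ be a bounded set of pairs $(x,\mu)$. There is $\alpha\in(0,1]$ such that $\Gamma(z)\ge\alpha S(z)$ for every $z=(x,\lambda)$ with $(x,A^\top\lambda)\in B$.*

**Theorem 2 (Linear Convergence for PLQ Functions).** *Suppose that all $f_i$ are PLQ and that the iterates $(x^t,\mu^t)$ stay in a fixed bounded set $B$. There are $\theta>0$ and $c\in(0,1)$ such that, for all $t\ge0$,*
$$\mathbb E\,V(z^t-z^t_\star)\le(1-c)^t\Big(V(z^0-z^0_\star)+\theta\,\delta(x^0)^2\Big). \tag{5}$$
*One may take $\theta=\rho\alpha/8$ and $c=\alpha^2/16$, with $\alpha$ from Lemma 1. In particular, $\mathbb E\|x^t-x^t_\star\|^2$ decays geometrically.*

*Proof Sketch.* Lemma 1 reduces to comparing a convex function with an affine one on finitely many polytopes. With $u=z^t_\star$ and $\varepsilon=\alpha/4$, it shows that the gain in (4) is at least twice the loss. See Appendix C. ∎

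**Remark 1 (On the constants).** The values of $\theta$ and $c$ in [1] are expressed through a spectral gap and a subregularity modulus, and that $c$ may be larger than $\alpha^2/16$. Appendix D checks that (5) also holds with exactly those values. Nothing else depends on that appendix.

## 4 Conclusion

Both convergence theorems for Goal-PD follow from Proposition 1, for every connected graph, every positive sampling law and every $\rho>0$. Consensus is obtained as a consequence of convergence. Connectivity serves only to identify the kernel of $A$ with the consensus subspace.

# Supplementary Materials

Appendix A proves Proposition 1, Appendix B proves Theorem 1, and Appendix C proves Lemma 1 and Theorem 2. Appendix D justifies Remark 1.

## A Proof of Proposition 1

Write $\langle a,b\rangle_\pi=\frac\rho2\sum_i\pi_i\langle a_i,b_i\rangle$, so that $R=\langle r,r\rangle_\pi$.

**The primal identity.** Let $w$ be a consensus point. When $e=(k,l)$ is drawn, its endpoints move by $r_k$ and $r_l$ and are then averaged. By the parallelogram law,
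$$\|x^+-w\|^2-\|x-w\|^2=\sum_{i\in\{k,l\}}\Big(2\langle r_i,x_i-w_i\rangle+\|r_i\|^2\Big)-\tfrac12\|v_e\|^2. \tag{6}$$
Multiplying by $\rho p_e/2$ and summing over $e$ gives
$$\frac\rho2\,\mathbb E\|x^+-w\|^2=\frac\rho2\|x-w\|^2+2\langle r,x-w\rangle_\pi+R-D. \tag{7}$$

**Centering at the average.** Let $w$ be the consensus point nearest to $x$, so that $\frac\rho2\|x-w\|^2=\Delta(z)$. The left side of (7) is at least $\mathbb E\,\Delta(z^+)$. Since $\pi_i\le1$, Cauchy–Schwarz gives $\langle r,x-w\rangle_\pi\le\sqrt{R\,\Delta(z)}$. This proves (3).

**Centering at a solution.** Let $u=(x^\star,\lambda^\star)$ and $\mu^\star=A^\top\lambda^\star$. The variable $\lambda_e$ moves by $-\frac\rho2v_e$ with probability $p_e$. So the dual part of $V(z-u)$ changes in expectation by
$$-p_{\min}\langle\lambda-\lambda^\star,v\rangle+\frac{\rho\,p_{\min}}4\|v\|^2. \tag{8}$$
The second term is at most $D$. For the first, note that $v=A(\tilde x-x^\star)$, that $\mu_i-r_i/\sigma_i\in\partial f_i(\tilde x_i)$, and that $\mu_i^\star\in\partial f_i(x_i^\star)$. Monotonicity and $p_{\min}/\sigma_i=\rho\pi_i$ give
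$$p_{\min}\langle\lambda-\lambda^\star,v\rangle=p_{\min}\langle\mu-\mu^\star,\tilde x-x^\star\rangle\ge2\langle r,\tilde x-x^\star\rangle_\pi=2\langle r,x-x^\star\rangle_\pi+2R .$$
Hence (8) is at most $-2\langle r,x-x^\star\rangle_\pi-2R+D$. Adding (7) with $w=x^\star$ proves (2). ∎

## B Proof of Theorem 1

**Distances to solutions converge.** By (2) and (F2), $V(z^t-u)$ converges almost surely for each fixed $u\in\mathcal Z^\star$. Apply this to finitely many points of $\mathcal Z^\star$ whose affine hull contains $\mathcal Z^\star$. The function $u\mapsto V(z^t-u)-V(u)$ is affine. Therefore, on a single event of probability one, $V(z^t-u)$ converges for all $u\in\mathcal Z^\star$. On this event $(z^t)$ is bounded.

**The residual vanishes along a subsequence.** Fix $u\in\mathcal Z^\star$ and put $V_0=V(z^0-u)$. We have $\Delta(z^0)\le V_0$ by (1), and $\mathbb E\,V(z^t-u)\le V_0$ by (2). For $T\ge16$, take expectations in (4) with $\varepsilon=T^{-1/2}$ and sum over $0\le t<T$:
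$$\frac1T\sum_{t<T}\mathbb E\,\Gamma(z^t)\le\frac{(1+\varepsilon)V_0}{\varepsilon T}+2\varepsilon V_0\le\frac{4V_0}{\sqrt T}.$$
Thus $\liminf_t\mathbb E\,\Gamma(z^t)=0$. By Fatou's lemma, $\liminf_t\Gamma(z^t)=0$ almost surely.

**Conclusion.** Almost surely, we can therefore extract a subsequence along which $\Gamma(z^t)\to0$ and $z^t$ converges to some $z^\star$. By continuity $\Gamma(z^\star)=0$, so $z^\star\in\mathcal Z^\star$ by (1). The sequence $V(z^t-z^\star)$ converges and has a subsequence tending to $0$. Hence $z^t\to z^\star$. ∎

## C Proof of Theorem 2

### C.1 Proof of Lemma 1

Adding an element of $\ker A^\top$ to $\lambda$ preserves $\mu$ and maps $\mathcal Z^\star$ onto itself, so it changes neither $\Gamma$ nor $S$. We may therefore assume $\lambda\perp\ker A^\top$. Then $z$ lies in a closed cube that depends only on $B$ and $A$.

By (F3), the map $z\mapsto(r,v)$ is piecewise affine. Let $\phi(z)$ be the sum of the absolute values of the entries of $(r,v)$. Intersect the cube with the pieces of this map, and cut each intersection according to the signs of the entries. This covers the cube by finitely many polytopes, on each of which $\phi$ is affine.

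By (1), $S$ vanishes wherever $\phi$ does. So there is $K>0$ such that $\sqrt S\le K\phi$ at all of the finitely many vertices. The function $\sqrt S$ is convex, being the distance to a convex set in the norm $\sqrt V$. Thus $\sqrt S-K\phi$ is convex on each polytope and nonpositive at its vertices, and so it is nonpositive on the whole cube.

Finally, $\phi$ and $\sqrt\Gamma$ are both norms of $(r,v)$, so $\phi^2\le C\,\Gamma$ for some $C>0$. Take $\alpha=\min\{1,1/(CK^2)\}$. ∎

### C.2 Completing the Proof

Let $\varepsilon=\alpha/4$ and $U=S+\varepsilon\Delta=S+\theta\delta^2$. By (1), $S\le U\le2S$. For a state $z$ with $(x,\mu)\in B$, apply (4) with the point $u$ that attains $S(z)$. Since $S(z^+)\le V(z^+-u)$, Lemma 1 gives
$$\mathbb E\,U(z^+)\le U(z)-\varepsilon\alpha S(z)+2\varepsilon^2S(z)=U(z)-2\varepsilon^2S(z)\le(1-\varepsilon^2)\,U(z).$$
Iterating yields $\mathbb E\,S(z^t)\le(1-\varepsilon^2)^t\,U(z^0)$, which is (5). The last assertion follows from $\frac\rho2\|x^t-x^t_\star\|^2\le S(z^t)$. ∎

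## D Recovering the Original Constants

This appendix follows the bookkeeping of [1, Appendix E], whose constants we first recall. Let $\kappa$ be half the second-smallest eigenvalue of $A^\top\operatorname{diag}(p_e)A$, and let $\pi_{\min}=\min_i\pi_i$. Let $h$ be the operator norm of $J(x,\lambda)=(\frac2\rho\lambda,\ \sigma^{-1}x+A^\top\lambda)$, where $(\sigma^{-1}x)_i=x_i/\sigma_i$.

Put $F(x,\lambda)=(Ax,\ A^\top\lambda-\partial g(x))$ and $\tilde z=(\tilde x,\lambda-\frac\rho2v)$. The modulus $L_F$ is any number such that $\operatorname{dist}(\tilde z,\mathcal Z^\star)\le L_F\operatorname{dist}(0,F(\tilde z))$ whenever $z$ is an iterate. The constants are
$$c_A=\frac{\rho^2\|A\|^2}2,\quad c_B=\frac{2(1+c_A)}{\rho\pi_{\min}},\quad C_2=\frac{2(1+2/\kappa)}{\rho\pi_{\min}},\quad C_3=\max\Big\{\frac1\rho,\frac\rho2\Big\}(2+L_Fh)^2,$$
$$\theta=\frac{4c_A}{4c_AC_2+\kappa c_B},\qquad c=\min\Big\{\frac\kappa4,\frac\omega{C_3}\Big\},\qquad\text{where }\ \omega=\frac{1-\theta C_2}{c_B}=\frac{\theta\kappa}{4c_A}.$$

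Let $z$ be an iterate, and write $\delta=\delta(x)$. By (F1), negating the second block of $J(z-\tilde z)$ gives an element of $F(\tilde z)$. Hence $\operatorname{dist}(z,\mathcal Z^\star)\le(1+L_Fh)\|z-\tilde z\|$. Using $\|v\|\le\|A\|(\delta+\|r\|)$ and $\|r\|^2\le2R/(\rho\pi_{\min})$, we get
$$S(z)\le C_3\Big(\|r\|^2+\frac{\rho^2}4\|v\|^2\Big)\le C_3\,(c_A\delta^2+c_BR).$$

Next, let $w$ be the consensus point nearest to $x$, and put $y=x-w$. The right side of (6) equals
$$\langle r_k+r_l,\,y_k+y_l\rangle+\tfrac12\|r_k+r_l\|^2-\tfrac12\|y_k-y_l\|^2 .$$
Its expectation is at most $2\delta\|r\|+\|r\|^2-\kappa\delta^2\le C_2R-\frac\kappa2\delta^2$. Combining this with (2), the function $U=S+\theta\delta^2$ satisfies
$$\mathbb E\,U(z^+)\le U(z)-\omega\,(c_A\delta^2+c_BR)-\frac\kappa4\,\theta\delta^2\le(1-c)\,U(z).$$
Iterating gives (5) with the constants of [1]. ∎
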